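# Sharp Palette Thresholds for Efficient Language Identification with Color Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Kleinberg and Pabbaraju showed that coloring the states of an automaton with $k+1$ colors, where $k$ is the alphabet size, makes its language identifiable in the limit. We ask how many colors make learning *efficient*, when each color may depend only on the current state and the position in the string. For layered automata, these are exactly their state colorings.

We find two sharp thresholds, both independent of the number of states. From positive examples, $k+1$ colors allow identification with polynomially many mistakes and no overgeneralization. For large $k$, $(1-\varepsilon)k$ colors force any learner that never overgeneralizes to make exponentially many mistakes. With negative examples as well, the threshold drops to $\sqrt{k}$: any larger palette allows polynomial-time learning, and for large $k$, $(1-\varepsilon)\sqrt{k}$ colors do not, assuming local pseudorandom generators. Both lower bounds hold against every coloring scheme, including schemes designed together with the learner to leak information about the automaton.

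## 1 Introduction

In the model of Gold (1967), an adversary lists the strings of an unknown language, and a learner must eventually settle on that language. Even the regular languages cannot be learned in this way. Prompted by the usefulness of chain-of-thought data, recent papers have shown that the obstacle disappears when each string carries a step-by-step annotation.

**State colorings.** Consider a deterministic finite automaton (DFA) with $n$ states over an alphabet $\Sigma$ of size $k$. The annotations in question color its states, and the learner sees the colors along each run. With one color per state, as in Peng et al. (2026), the learner can copy down the transitions. The $2^{k+1}$ colors of Bhattamishra et al. (2026) permit identification, but leave PAC learning computationally hard. Charikar, Kleinberg and Pabbaraju (2026a) coarsen that annotation to $k+1$ colors and set efficiency aside. These results leave open whether a palette that does not grow with $n$ can make learning efficient.

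**The present work: The palette size at which learning becomes efficient.** We ask for the smallest palette with which the *best possible* coloring permits efficient learning. A *clocked state coloring* of a DFA $M$ is a function $c_M:Q(M)\times\mathbb N\to[q]$. If $x$ visits the states $p_0,\dots,p_{|x|}$, then
$$\mathrm{trace}(x)=\big(c_M(p_0,0),\,c_M(p_1,1),\,\dots,\,c_M(p_{|x|},|x|)\big).$$
A *$q$-color scheme* assigns such a coloring to every DFA over $\Sigma$. The assignment need not be computable, and the learner may be designed for it.

A DFA is *layered* if its states, apart from a rejecting sink, lie in layers $0,\dots,m$. The start state is in layer $0$, each layer leads only to the next, and the last leads to the sink. On strings of length at most $m$ the clock is then redundant, and we recover ordinary state colorings.

The model also has a machine-independent reading. Applied to minimal DFAs, it describes the trace colorings $c_L(x)$ that depend on $x$ only through $|x|$ and the set of continuations $\{y:xy\in L\}$. The coloring of Charikar et al. (2026a) is of this kind.

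**Two learning tasks.** When learning from *text*, the learner receives an enumeration of $L(M)$ with traces and maintains a hypothesis. It makes a *mistake* when the next string lies outside its hypothesis. Since the hypothesis $\Sigma^*$ makes no mistakes, we require the learner to be *safe*: for every target and enumeration, each hypothesis is contained in the target language.

When learning from *labeled examples*, the learner is shown arbitrary strings. It predicts whether each belongs to $L(M)$, and only then receives the answer and the trace. In the PAC version, it trains on traced, labeled samples from an unknown distribution and must classify fresh strings without traces.

### 1.1 Main Results

The numbers $k$ and $q$ are fixed, and the degrees of our polynomials may depend on them. We write $n$ for the number of states and $m$ for the length of the longest example. Our first result shows that $k+1$ is asymptotically the right palette size for efficient identification from text.

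**Theorem 1 (The Threshold for Text is $k$).**

(a) *If $q>k$, there are a $q$-color scheme and a safe learner that identifies every regular language in the limit, with $\mathrm{poly}(n)$ mistakes and $\mathrm{poly}(n,m)$ time per example.*

(b) *For every $\varepsilon>0$, all sufficiently large $k$, and all $q\le(1-\varepsilon)k$, the following holds. Under every $q$-color scheme, every safe learner makes $2^{\Omega(n)}$ mistakes on some enumeration of some layered $n$-state target, for infinitely many $n$.*

Part (b) is unconditional and allows the learner unlimited time. With labeled examples and unlimited time, the halving algorithm needs no colors at all, so the threshold for that task is computational.

**Theorem 2 (The Threshold for Labeled Examples is $\sqrt k$).**

(a) *If $q>\sqrt k$, there are a $q$-color scheme and a learner that makes $\mathrm{poly}(n,m)$ mistakes on every DFA, in $\mathrm{poly}(n,m)$ time per example. In particular, DFAs become PAC learnable in polynomial time.*

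(b) *Suppose that local pseudorandom generators with polynomial stretch exist (Assumption 10). For every $\varepsilon>0$, all sufficiently large $k$, and all $q\le(1-\varepsilon)\sqrt k$, no $q$-color scheme admits a polynomial-time learner of either kind, even for layered DFAs.*

Here is the intuition for both thresholds. Consider $d$ runs on the same word from different states. Each step offers $k$ letters, and random colors keep the runs indistinguishable with probability $q^{1-d}$. So $d$-fold ambiguity should die out when $q^{d-1}>k$. A safe learner is defeated by twofold ambiguity. A learner with labels can handle twofold ambiguity, but not threefold.

The main work is to prove that no coloring does substantially better than a random one. Our Hiding Lemma (Lemma 6) shows that, below the threshold, every scheme fails on some automata so badly that they carry out an arbitrary width-$d$ computation whose trace reveals only its output.

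### 1.2 Related Work

Two later papers reduce the palette of Charikar et al. (2026a) for infinite languages. Charikar et al. (2026b) show that one bit at the end of each string suffices for identification. Mehrotra et al. (2026) show that two-color traces give a target-dependent bound on the number of distinct examples needed. These results allow colorings that are not state colorings, and do not require polynomial cost.

Angluin et al. (2009) study helpfully or randomly labeled states, with a learner that chooses its queries. Freund et al. (1997) learn randomly labeled automata from random walks. In our setting the learner is passive, the examples are adversarial, and the lower bounds must defeat every helpful labeling.

We use several known ideas. The learner in Theorem 1(a) is essentially that of García and Vidal (1990) for locally testable languages. The divide between widths two and three is due to Ergün et al. (1995); see also Bshouty et al. (1998). Our width-two learner combines their description by parities with the usual online algorithm for decision lists (Helmbold et al., 1990). Disjunctions are known to be hard to learn from positive examples (Kearns et al., 1987). Our width-three programs follow Barrington (1985) and Boneh et al. (2018), and the passage from a generator to hardness of learning follows Daniely and Vardi (2021). Using a sparse random structure against all colorings at once is in the spirit of Beck (1983).

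## 2 Background and Motivating Examples

The first example explains why we study colorings of states.

**Example 3 (Memory Makes Two Colors Enough).** Suppose the annotator may remember earlier states. In each block of $W=\lceil\log_2 n\rceil$ positions, it can spell in binary the state at which the block began. The last $2W$ letters and colors, with the position modulo $W$, then determine the current state. A learner that knows $W$ can copy down transitions between these polynomially many windows. Encodings of this kind appear in Crespi Reghizzi and San Pietro (2012). A state coloring cannot do this, because the state may have forgotten where the block began.

The second example shows what a lower bound must overcome.

**Example 4 (Standard Hard Instances Become Easy).** A standard hard DFA is layered, has bounded width, and evaluates a pseudorandom function with a built-in key. A constant palette reveals its entire run. Making the layers wider does not help by itself, since two colors can write the $t$-th bit of the key on layer $t$.

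We therefore need automata in which every coloring leaves some runs indistinguishable. Those runs must also pass through more secret information than the whole coloring can hold.

## 3 The Window Lemma

In this section we construct the colorings and prove both upper bounds.

**Lemma 5 (Window Lemma).** *Let $d\ge2$ and $q^{d-1}>k$. For every $n$-state DFA there are $W=O(\log(n+1))$ and $\chi:Q(M)\times\mathbb Z_W\to[q]$ with the following property. Among the runs that start at the same time modulo $W$, read the same $W-1$ letters and show the same $W$ colors under $\chi$, there are at most $d-1$ distinct final states.*

*Proof.* Choose $\chi$ uniformly at random. If $d$ runs on one word end in distinct states, they occupy distinct states at each of the $W$ times. These times are distinct modulo $W$, so the $dW$ colors are independent. The color sequences therefore agree with probability $q^{-(d-1)W}$. A union bound over starting times, starting states and words bounds the failure probability by $Wn^d(k/q^{d-1})^W$. This is at most $1/2$ for a suitable $W=O(\log(n+1))$. ∎

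Our scheme first announces $W$:
$$c_M(p,t)=\begin{cases}1&t<W,\\ 2&t=W,\\ \chi(p,t\bmod W)&t>W.\end{cases}$$
If $t<2W$, the *view* of a traced prefix of length $t$ is the prefix itself. Otherwise, the view consists of $t\bmod W$, the last $W-1$ letters and the last $W$ colors. The learner can compute views: the first occurrence of color $2$ reveals $W$, and if there is none then $t<W$.

The number $V$ of views that occur is at most $2Wk^{2W}+Wnk^W=\mathrm{poly}(n)$. By Lemma 5, each view is compatible with at most $d-1$ current states.

### 3.1 Learning from Text

*Proof of Theorem 1(a).* Take $d=2$, so that each view $v$ determines a state $\pi(v)$. A view and a letter then determine the next view. The hypothesis is the automaton formed by the views and transitions observed so far. It starts at the empty prefix, accepts at the views where an example has ended, and rejects on missing transitions.

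The map $\pi$ sends this automaton's start state, transitions and accepting states to those of $M$, so the learner is safe. The hypothesis contains every example seen, and it changes only by gaining a transition or an accepting state. Hence there are at most $(k+1)V$ changes, and each mistake causes one. Every string of $L(M)$ eventually appears, so the final hypothesis is $L(M)$. ∎

### 3.2 Learning from Labeled Examples

*Proof of Theorem 2(a).* Take $d=3$. The state at time $t$ is now described by the view $v_t$ and one hidden bit $b_t\in\mathbb F_2$.

Call $e_t=(v_{t-1},x_t,v_t)$ a *step*, and let $e_0$ be a special initial step. At most $E=kV^2+1$ steps occur. Given $e_t$, the bit $b_t$ is a function of $b_{t-1}$. We can therefore write
$$b_t=\lambda_{e_t}b_{t-1}+\mu_{e_t},\qquad\text{with }\lambda_{e_0}=0\text{ and }b_0=\mu_{e_0}.$$
Call $e$ a *reset* if $\lambda_e=0$. If $e_{t-j}$ is the most recent reset, then
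$$b_t=\mu_{e_{t-j}}+\dots+\mu_{e_t}.\tag{1}$$

We consider $kq+1$ *questions* about a traced prefix: whether it is accepted, and whether appending a given letter produces a given color. For a fixed view and question, the answer is a function of $b_t$, and hence an affine function of $b_t$. We keep a separate predictor for each view and question.

**The predictors.** A *rule* is a pair $(j,e)$. It *fires* on a prefix of length $t\ge j$ if $e_{t-j}=e$. Its *feature vector* in $\mathbb F_2^{E+1}$ consists of a constant $1$ and, for each step, the parity of its number of occurrences in $e_{t-j},\dots,e_t$. Each rule has a rank, initially $0$, and a list of feature vectors with answers, initially empty.

The predictor uses a firing rule of least rank. If the feature vector lies in the span of that rule's list, the predictor answers by linearity. Otherwise it answers $0$. When a wrong answer is corrected, the rule stores the example if its vector was outside the span. If the vector was inside the span, the rule erases its list and its rank increases by one.

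We claim that if $e$ is a reset, the rank of $(j,e)$ never exceeds $j$. We use induction on $j$. Suppose this rule is used while its rank is $j$. No rule $(j',e')$ with $j'<j$ and $e'$ a reset can be firing, since it would have smaller rank. Thus $e$ is the most recent reset, and by (1) the correct answer is a fixed linear function of the feature vector. This applies to every example stored at rank $j$. All answers obtained by linearity at that rank are therefore correct, which proves the claim.

The rule $(t,e_0)$ always fires, so only rules of rank at most $m$ are used. There are at most $(m+1)E$ rules, and each receives at most $E+2$ corrections per rank. Each predictor therefore receives at most $(m+1)^2E(E+2)$ corrections.

**The learner.** Given $x$, the learner generates a trace one color at a time, starting from color $1$. It takes the first color whose predictor answers yes, or color $1$ if there is none. It then asks whether the string is accepted.

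If this prediction is wrong, one of the same questions is answered wrongly along the *true* trace. Otherwise the learner would have reproduced that trace and the label. The learner finds such a question and corrects its predictor. Corrections are thus made only on true traced prefixes, and the number of mistakes is at most
$$V(kq+1)(m+1)^2E(E+2).$$
Only rules that have been corrected need to be stored, so the running time is polynomial. The standard online-to-batch conversion (Littlestone, 1989) gives a PAC learner. ∎

## 4 The Hiding Lemma

A *program* of width $d$ and length $\ell$ is a sequence $g=(g_1,\dots,g_\ell)$ of maps from $\{0,\dots,d-1\}$ to itself. For $z\in\{0,1\}^\ell$, its output $g(z)$ is obtained by starting at $0$ and applying, in order, the maps $g_i$ with $z_i=1$.

**Lemma 6 (Hiding Lemma).** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Let $k$ be sufficiently large, let $q^{d-1}\le(1-\varepsilon)k$, and fix any $q$-color scheme. For all sufficiently large $\ell$, there are a number $n=O(\ell)$, strings $u,u',w_i^0,w_i^1$, and color sequences $\tau,\tau_i^0,\tau_i^1,\tau'_0,\dots,\tau'_{d-1}$, of total length $O(\ell)$, with the following property. Write*
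$$x(z)=u\,w_1^{z_1}\cdots w_\ell^{z_\ell}\,u'.$$
*For every program $g$ of width $d$ and length $\ell$, there is a layered $n$-state DFA $M_g$ such that, for all $z$:*

1. *$M_g$ accepts $x(z)$ if and only if $g(z)=1$;*
2. *under the scheme's coloring of $M_g$, the trace of $x(z)$ is $\tau\,\tau_1^{z_1}\cdots\tau_\ell^{z_\ell}\,\tau'_{g(z)}$.*

The proof has two stages. We first build a block of layers through which, under every coloring, $d$ runs can travel with identical colors. We then join copies of the block by random transitions, which contain more information than the coloring can reveal.

Unused colors are allowed, so we may take $q$ to be the largest integer with $q^{d-1}\le(1-\varepsilon)k$. Within the proof, asymptotic notation refers to $q\to\infty$, with constants depending only on $d$ and $\varepsilon$. Set
$$s=\lceil\ln^3q\rceil,\qquad N=s^3q,\qquad N'=s^2q,\qquad R=s^{3d}q/d!.$$
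A *wide* layer has $N$ states and a *narrow* layer has $N'$ states.

### 4.1 Monochromatic Tuples

Consider a colored layer with $rq$ states, where $r\in\{s^2,s^3\}$. We divide it into *cells* by a fixed rule. A color class of size at most $4r$ is one cell, and each larger class is split into cells with sizes between $2r$ and $4r$. A *tuple* is a $d$-element subset of a cell, so every tuple is monochromatic. By convexity (Appendix A.1),
$$(1-o(1))\frac{r^dq}{d!}\ \le\ \#\text{tuples}\ \le\ 4^{d}\,\frac{r^dq}{d!}.\tag{2}$$

Now fix colorings of two consecutive layers $U,U'$, and choose all transitions from $U$ to $U'$ independently and uniformly. A *trial* is a pair $(a,C)$ of a letter and a cell of $U$. Its outcome is the map $C\to U'$ induced by $a$. Different trials are independent.

For a tuple $T\subseteq C$ and a map $\varphi$ from $T$ into a cell of $U'$, say that the trial *yields* $(T,\varphi)$ if $a$ acts on $T$ as $\varphi$ and sends no other tuple of $C$ into a single cell. A trial yields at most one pair. Moreover,
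$$(1-\eta)|U'|^{-d}\le\Pr[\text{the trial yields }(T,\varphi)]\le|U'|^{-d},\qquad \eta=\frac{4(4s^3)^d}{q}=o(1).\tag{3}$$
To see the lower bound, condition on the images of $T$. Every other tuple of $C$ has a state outside $T$. This state lands in the same cell as another fixed member of that tuple with probability at most $4/q$. There are at most $(4s^3)^d$ tuples to consider.

Draw an *edge* $T\to T'$, labeled $a$, when a trial with letter $a$ yields a bijection from $T$ onto the tuple $T'$. The labels along a path form a word on which $d$ distinct runs show the same colors.

Suppose $U'$ is wide. Each possible labeled edge then appears with probability at least $\rho=(1-\eta)\,d!/N^d$, and for large $q$,
$$k\rho R=(1-\eta)k/q^{d-1}\ge1+\varepsilon.$$
Fix a set $A$ of at least $\gamma R$ tuples in either of the two layers. Because trials are independent, every tuple in the other layer is joined to $A$ with probability at least
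$$1-e^{-k\rho|A|}\ge1-e^{-(1+\varepsilon)\gamma}.\tag{4}$$

For concentration we use a result of Dubhashi and Ranjan (1998). When balls are thrown independently into bins, with arbitrary distributions, the indicators of the nonempty bins are negatively associated. Consequently, the number $X$ of nonempty bins in any fixed set of bins satisfies
$$\Pr[X\le(1-\beta)\mu]\le e^{-\beta^2\mu/2}\qquad(0<\beta<1,\ 0\le\mu\le\mathbb EX).\tag{5}$$
This applies to the number of neighbors of $A$. Each trial is a ball, which falls into the tuple that it joins to $A$, or into a spare bin.

### 4.2 A Block That Survives Every Coloring

A *block* consists of a narrow layer followed by wide layers $U_{-D},\dots,U_D$, with transitions between consecutive layers.

**Lemma 7 (Every Coloring Has a Hub).** *There is a block with $D=O(\log q)$ such that, for every $q$-coloring of its states, there are:*

- *a tuple $h$ in $U_0$, called the hub;*
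- *a set $A$ of $\Omega(R)$ tuples in $U_D$, each reachable from $h$;*
- *a set $B$ of $\Omega(N')$ pairwise disjoint tuples in the narrow layer, each of which reaches $h$.*

*Proof.* Fix the coloring and choose the transitions at random. We show that the conclusion fails with probability $e^{-\Omega(sN)}$. There are only $q^{O(DN)}=e^{o(sN)}$ colorings, so a union bound then proves the lemma. Note that $R=\Omega(sN)$.

**Step 1: Large sets grow.** Choose a constant $\alpha\in(0,1/8)$ such that $1-e^{-(1+\varepsilon)\gamma}\ge(1+\varepsilon/2)\gamma$ for $0\le\gamma\le2\alpha$. By (2), (4) and (5), a fixed set of at least $\gamma R$ tuples in a wide layer has at least $(1+\varepsilon/4)\gamma R$ neighbors in a given adjacent wide layer, except with probability $e^{-\Omega(\gamma R)}$. Put
$$b=\lceil\log_{1+\varepsilon/4}2\rceil,\qquad D=b\,\lceil\log_2(4^dR)\rceil.$$

**Step 2: One tuple reaches a large set.** Fix a constant $\gamma\in(0,\alpha]$ and a set $Z$ of at least $\gamma R$ tuples in $U_0$. We claim that, except with probability $e^{-\Omega(\gamma R)}$, a single member of $Z$ reaches at least $\gamma R$ tuples in $U_D$.

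Expose the transitions layer by layer, maintaining a subset of $Z$ that reaches at least $\gamma R$ tuples in the current layer. After $b$ applications of Step 1, this subset reaches at least $2\gamma R$ tuples. Split it as evenly as possible, and keep a part that still reaches $\gamma R$ tuples. By (2), one member remains after $D$ layers. A union bound over the $D$ layers proves the claim. The same argument works backwards, from $U_0$ to $U_{-D}$.

**Step 3: One tuple works in both directions.** Let $\Gamma$ be the set of tuples in $U_0$ that are reachable from at least $\alpha R$ tuples in $U_{-D}$. By Step 2, any fixed set $Z$ of $\lceil\alpha R\rceil$ tuples in $U_0$ misses $\Gamma$ with probability at most $e^{-\kappa R}$, for a constant $\kappa>0$.

Now choose $Z$ uniformly at random. If $|\Gamma|<\alpha'R$, then $Z$ misses $\Gamma$ with probability at least $(1-2\alpha')^R$, since there are at most $R$ draws, each from at least $R/2$ remaining tuples. For a small enough constant $\alpha'\le\alpha$, this is at least $e^{-\kappa R/2}$. Hence
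$$\Pr[|\Gamma|<\alpha'R]\le e^{-\kappa R/2}.$$
The transitions after $U_0$ are independent of $\Gamma$. Step 2, with $Z=\Gamma$ and $\gamma=\alpha'$, therefore gives a hub $h\in\Gamma$ and the set $A$.

**Step 4: The narrow layer.** Finally, expose the transitions out of the narrow layer. At least $\alpha R$ tuples of $U_{-D}$ reach $h$. By (2), (4) and (5), so do $\Omega(s^{2d}q)$ narrow tuples, except with probability $e^{-\Omega(s^{2d}q)}$. This is small enough because $s^{2d}q\ge sN$. Each narrow tuple meets at most $d(4s^2)^{d-1}$ tuples, so a greedy choice gives $\Omega(s^2q)=\Omega(N')$ disjoint ones. ∎

### 4.3 Hiding a Program Between the Hubs

We need a weighted form of the shattering lemmas of Karpovsky and Milman (1978) and Pajor (1985), proved in Appendix A.2. A nonempty set $F\subseteq\prod_{j\in J}X_j$ *shatters* $S\subseteq J$ if its projection to $S$ is all of $\prod_{j\in S}X_j$. The empty set shatters nothing.

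**Lemma 8 (Likely Sets Shatter).** *Let $\mu$ be a product distribution on a finite product $\prod_{j\in J}X_j$, in which every coordinate takes each of its values with probability at least $\theta$. Let $S$ contain each $j\in J$ independently with probability $\theta$. Then every $F$ satisfies $\mu(F)\le\Pr[F\text{ shatters }S]$.*

*Proof of Lemma 6.* Fix the block from Lemma 7, together with a choice of $h,A,B$ for each of its colorings. Split $\Sigma$ into *public* and *private* letters, with at least $\lfloor k/2\rfloor$ of each.

**Junctions.** A *junction* consists of the transitions from the last layer of one block to the narrow layer of the next. Fix colorings of both blocks, and take $A$ from the first and $B$ from the second. Call a trial at the junction *useful* if it yields $(T,\varphi)$ with $T\in A$ and $\varphi(T)\subseteq T'$ for some $T'\in B$. The tuple $T'$ is unique, because the members of $B$ are disjoint.

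Suppose the junction is random. By (3), the expected number of useful public trials with $\varphi$ bijective is at least
$$\lfloor k/2\rfloor\,|A|\,|B|\,\frac{1-\eta}{(N')^{d}}
=\Omega\!\left(\frac{q^{d-1}\cdot s^{3d}q}{(s^2q)^{d-1}}\right)
=\Omega(s^{d+2}q)=\Omega(sN).\tag{6}$$
The same bound holds for private trials. By independence, there is a public edge from $A$ to $B$ except with probability $e^{-\Omega(sN)}$. There are $e^{o(sN)}$ pairs of colorings. We can therefore fix the public transitions so that such an edge exists for every pair.

**The automaton.** Join $2\ell+1$ copies of the block by $2\ell$ junctions with these public transitions. Choose all private transitions at all junctions independently and uniformly. This is the only remaining randomness.

Since $N\le k^2$, we can give the states within each layer distinct two-letter names. Add two initial layers so that reading the name of a state in the first narrow layer leads to that state. To each state of the last wide layer, attach a complete $k$-ary tree of depth two. Its only accepting node is the leaf reached by that state's name. For large $\ell$, the resulting layered DFA has $n=O(DN\ell)$ states.

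The scheme assigns each state a color at the time corresponding to its layer. Let $\chi$ be the most likely of these colorings, and let $\mathcal E$ be the event that the scheme produces $\chi$. Then
$$\Pr[\mathcal E]\ge q^{-n}=e^{-o(sN)\,\ell}.\tag{7}$$
From now on, cells, trials and hubs refer to the fixed coloring $\chi$. We do not condition on $\mathcal E$, so the private trials at the junctions remain independent.

**Finding transitions that the coloring leaves free.** The *pattern* of an automaton records the set $J$ of useful private trials and the pair $(T,T')$ for each. Given the pattern, the maps $\varphi_j:T\to T'$ for $j\in J$ are independent. By (3), each takes each of its $d^d$ values with probability at least $\theta=1/(2d^d)$.

For a given pattern, let $F$ be the set of vectors $(\varphi_j)_{j\in J}$ realized by automata in $\mathcal E$ with that pattern. Let $S$ keep each member of $J$ independently with probability $\theta$. Applying Lemma 8 and averaging over patterns gives
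$$\Pr[F\text{ shatters }S]\ge\Pr[\mathcal E].$$

In this experiment, each private trial belongs to $S$ independently, with probability $\theta$ times the probability that it is useful. By (6), each junction misses $S$ with probability at most $e^{-\Omega(sN)}$, independently of the others. Therefore
$$\Pr[S\text{ meets fewer than }\ell\text{ junctions}]\le4^\ell e^{-\Omega(sN)\,\ell},$$
which is smaller than (7) when $q$ is large.

Hence some pattern has a shattered set that meets at least $\ell$ junctions. Fix this pattern, and select one trial of the shattered set in each of $\ell$ junctions. *Every choice of the $\ell$ selected maps is realized by an automaton with this pattern to which the scheme assigns the coloring $\chi$.*

**The strings.** Consecutive hubs are joined by a *public route*: a path from the first hub to $A$, a public edge to $B$, and a path to the second hub. This route induces a bijection that does not depend on the private transitions. Number the states of each hub $0,\dots,d-1$ so that all these bijections are the identity.

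At a selected junction, with trial $(a,C)$ and pair $(T,T')$, there is also a *private route*. It follows a path to $T$, reads $a$, and follows a path from $T'$ to the next hub. The map it induces is the selected $\varphi$, composed on both sides with fixed bijections. Given a program $g$, we can therefore choose $M_g\in\mathcal E$, with the fixed pattern, so that the $i$-th private route induces $g_i$.

Let $w_i^0$ and $w_i^1$ spell the public and private routes at the $i$-th selected junction. Precede each by the public routes through the unselected junctions since the previous selected one, or since the start. Let $u$ name a suitable state of the first narrow layer and then lead it to state $0$ of the first hub. Let $u'$ follow the remaining public routes, continue along a path to the last wide layer, and then name the image of state $1$ of the last hub.

On $x(z)$, the automaton $M_g$ arrives at state $g(z)$ of the last hub, which gives property 1. Along each route, the run stays inside a fixed sequence of monochromatic tuples, so its colors depend only on the route. The run on $u$ is fixed, and the run on $u'$ depends only on $g(z)$. Since every $M_g$ is colored by $\chi$, property 2 follows. ∎

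## 5 Lower Bounds for Learning

### 5.1 Learning from Text

*Proof of Theorem 1(b).* Apply Lemma 6 with $d=2$, and regard each $z$ as a subset of $[\ell]$. For $I\subseteq[\ell]$, let $M_I$ correspond to the program in which $g_i$ is the constant $1$ for $i\in I$ and the identity otherwise. Then $M_I$ accepts $x(z)$ exactly when $z\cap I\ne\emptyset$. All the automata $M_I$ that accept $x(z)$ give it the same trace.

Take the target $M_{[\ell]}$, and begin its enumeration with the strings $x(z)$ for which $|z|=\lfloor\ell/2\rfloor$. Consider the moment just before $x(z)$ appears. Every earlier set has the same size as $z$ and differs from it, so it meets $[\ell]\setminus z$. The input so far, including its traces, is therefore also valid for $M_{[\ell]\setminus z}$.

That automaton rejects $x(z)$, so a safe hypothesis must exclude $x(z)$. The learner thus makes at least $\binom{\ell}{\lfloor\ell/2\rfloor}=2^{\Omega(n)}$ mistakes. ∎

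**Remark 9.** The proof works for every ordering of these strings, even if the learner knows $n$. A safe learner cannot include any one of them in its hypothesis before seeing it.

### 5.2 Learning from Labeled Examples

We use the main assumption of Daniely and Vardi (2021), which concerns Goldreich's generator. We take it against circuits, because our reduction needs advice about a possibly uncomputable scheme.

**Assumption 10 (Local Pseudorandom Generators).** For every constant $\sigma>1$, there are a constant $j$ and a predicate $P:\{0,1\}^j\to\{0,1\}$ with the following property. Draw a uniform seed $y\in\{0,1\}^\nu$, and $\nu^\sigma$ independent uniform sequences $I$ of $j$ distinct indices from $[\nu]$. No polynomial-size circuit family distinguishes the pairs $(I,P(y_I))$ from pairs with independent uniform labels, with advantage above $1/3$ for all large $\nu$.

*Proof of Theorem 2(b).* By the online-to-batch conversion, it suffices to rule out PAC learning. Suppose a polynomial-time learner achieves error at most $1/4$, with probability at least $3/4$, from $(n+m)^e$ examples, where $e$ is a positive integer. Take $j$ and $P$ from Assumption 10 with $\sigma=e+1$.

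We first compute $P(y_I)$ by a width-three program whose maps depend on $y$ and whose input depends only on $I$. Identify $\{0,1,2\}$ with $\mathbb F_3$. Since $2$ is invertible in this field, $P$ has a Fourier expansion
$$P(b_1,\dots,b_j)=\sum_{J\subseteq[j]}a_J\,(-1)^{\sum_{t\in J}b_t},\qquad a_J\in\mathbb F_3.$$
For each $J$, the program contains the $\nu$ maps $v\mapsto(-1)^{y_i}v$, then the map $v\mapsto v+a_J$, and then the same $\nu$ maps again.

For $I=(i_1,\dots,i_j)$, the input $z(I)$ selects the addition, and selects the positions $\{i_t:t\in J\}$ in both groups of $\nu$ maps. Writing $\xi=(-1)^{\sum_{t\in J}y_{i_t}}$, this part of the program sends $v$ to
$$\xi(\xi v+a_J)=v+\xi a_J.$$
The whole program $g^y$ has length $\ell=2^j(2\nu+1)$ and satisfies $g^y(z(I))=P(y_I)$.

Since $q^2\le(1-\varepsilon)k$, Lemma 6 applies with $d=3$, and gives $n,m=O(\nu)$. Build its strings and color sequences into a circuit. The circuit converts each pair $(I,b)$, with $z=z(I)$, into the example $x(z)$ with label $b$ and trace $\tau\,\tau_1^{z_1}\cdots\tau_\ell^{z_\ell}\,\tau'_b$.

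The circuit trains the learner on the first half of the pairs, which contains enough examples for large $\nu$. It accepts if the hypothesis errs on at most a third of the second half. Training and evaluation are cut off at their polynomial time bounds.

If the labels come from a seed $y$, the examples are independent, correctly labeled and correctly traced examples of $M_{g^y}$. The circuit then accepts with probability at least $3/4-o(1)$. If the labels are uniform, the test labels are independent of the predictions, and it accepts with probability $o(1)$. Fixing the learner's random bits by averaging contradicts Assumption 10. ∎

## 6 Conclusion and Discussion

For colors determined by the state and the position, the smallest palette permitting efficient safe identification from text has size $(1+o(1))k$. For efficient learning from labeled examples it has size $(1+o(1))\sqrt k$, with the lower bound resting on Assumption 10. In both cases, an annotator with full knowledge of the automaton and unlimited computation needs asymptotically as many colors as one who colors at random.

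Two questions remain open. First, our lower bounds are asymptotic, and we do not know whether $k+1$ and $\lfloor\sqrt k\rfloor+1$ are the exact thresholds. Second, for automata with cycles, our upper bounds use the clock, although only a counter with $O(\log n)$ values. Without it, both lower bounds still hold, but we have proved matching upper bounds only for layered automata.

## Appendix A: Omitted Proofs from Section 4

### A.1 Counting Tuples

We prove (2). Let $\beta$ be the fraction of states that lie in color classes larger than $4r$. Their cells have size at least $2r$, and the remaining states occupy at most $q$ cells. By convexity,
$$\sum_C|C|^d\ \ge\ (2r)^{d-1}\beta rq+q\big((1-\beta)r\big)^d\ \ge\ r^dq\,(2^{d-1}\beta+1-d\beta)\ \ge\ r^dq.$$
For every integer $x\ge0$ we have $d!\binom xd\ge x^d-d^2x^{d-1}$. Also, $\sum_C|C|^{d-1}\le(4r)^{d-2}rq=o(r^dq)$. Summing over cells gives the lower bound. The upper bound follows from $\sum_C|C|^d\le(4r)^{d-1}rq$. ∎

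### A.2 Likely Sets Shatter

We prove Lemma 8 by induction on $|J|$. If $J=\emptyset$, both sides equal $1$ when $F$ is nonempty and $0$ otherwise.

For the inductive step, fix $j\in J$, and let $\mu'$ be the distribution of the other coordinates. Let $F_\cup$ contain the assignments to those coordinates that have at least one extension in $F$. Let $F_\cap$ contain those whose extensions all lie in $F$. An assignment in $F_\cup\setminus F_\cap$ lacks an extension of probability at least $\theta$, so
$$\mu(F)\le\theta\,\mu'(F_\cap)+(1-\theta)\,\mu'(F_\cup).$$
If $F_\cap$ shatters $S'\subseteq J\setminus\{j\}$, then $F$ shatters $S'\cup\{j\}$. If $F_\cup$ shatters $S'$, then so does $F$. By induction, the right side is therefore at most
$$\theta\Pr[F\text{ shatters }S\mid j\in S]+(1-\theta)\Pr[F\text{ shatters }S\mid j\notin S],$$
which equals $\Pr[F\text{ shatters }S]$. ∎
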